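# Worst-Case Error Bounds for P-matrix Linear Complementarity Problems with Small Integer Entries

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a factor $\exp(O(n^{3/5}))$, the largest Chen-Xiang error coefficient of an $n\times n$ P-matrix with entries in $\{0,1\}$, or in $\{-h,\dots,h\}$ for a fixed integer $h\ge1$. It is $(\sqrt n/2)^n$ in the first case and $(h\sqrt n)^n$ in the second. This matches Hadamard's determinant bound, whereas H-matrices with positive diagonals and the same entries allow only exponential growth. Up to a factor of the same order, the largest Mathias-Pang coefficient is the square of this value. The lower bounds hold even for matrices whose ordinary condition number is polynomial in $n$.

**Keywords** error bounds · linear complementarity problems · P-matrices · anti-Hadamard matrices

**Mathematics Subject Classification (2020)** 90C33 · 65F35 · 15B36

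## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a solution of

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$

A point satisfying the two inequalities is called feasible. We use three classes of matrices.

A P-matrix is a matrix whose principal minors are all positive.

An M-matrix is a P-matrix with nonpositive off-diagonal entries.

An H-matrix with positive diagonals is a matrix $M$ whose comparison matrix $\tilde M$, given by $\tilde M_{ii}=M_{ii}$ and $\tilde M_{ij}=-|M_{ij}|$ for $i\ne j$, is an M-matrix.

For a P-matrix, the problem has exactly one solution $x^*$ for every $q$ [4]. The accuracy of a point $x$ is usually judged by the natural residual $r(x)=\min(x,Mx+q)$. Chen and Xiang [3] proved that, for $1\le p\le\infty$,

$$\|x-x^*\|_p\le\kappa_p(M)\|r(x)\|_p,\qquad \kappa_p(M):=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_p,\tag{1.1}$$

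where $D=\mathrm{diag}(d)$. They also showed that

$$\kappa_\infty(M)\le\frac{\max(1,\|M\|_\infty)}{c(M)},\qquad c(M):=\min_{\|x\|_\infty=1}\max_i x_i(Mx)_i,\tag{1.2}$$

so that $\kappa_\infty(M)$ is smaller than the coefficient $(1+\|M\|_\infty)/c(M)$ of Mathias and Pang [13]. For an H-matrix with positive diagonal part $\Lambda$, they obtained the computable estimate

$$\kappa_p(M)\le\|\tilde M^{-1}\max(\Lambda,I)\|_p.\tag{1.3}$$

Estimates for other subclasses of P-matrices followed, see for instance [9, 12].

In Example 3.2 of [3], the Chen-Xiang and Mathias-Pang coefficients are separated by letting one entry of $M$ tend to infinity. Suppose instead that the entries are small integers and that $n$ grows. We shall see that (1.3) is then at most exponential in $n$. Can an estimate of this strength hold for all P-matrices? How much can (1.1) gain over the Mathias-Pang bound?

Dussault and Gilbert [6] bound $\kappa_\infty(M)$ in terms of the bit length of the data. For bounded integer entries, Cramer's rule and Hadamard's inequality give $n^{n/2}2^{O(n)}$. The lower bounds known to us for such P-matrices are only exponential, and come from triangular matrices such as the one studied in [5].

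Without the P-property, large inverses are the subject of the anti-Hadamard problem of Graham and Sloane [10]. Building on Håstad [11], Alon and Vũ [1] constructed $(0,1)$-matrices whose inverse has an entry of size $n^{n/2}2^{-2n-o(n)}$. When $n$ is a power of two they reach $n^{n/2}2^{-n-o(n)}$, which matches the upper bound. Their problem requires only nonsingularity. Ours requires all $2^n-1$ principal minors to be positive.

In this paper we answer both questions. Fix one of the sets

$$\mathcal A=\{0,1\}\ \text{ with } w=\tfrac12,\qquad\text{or}\qquad \mathcal A=\{-h,\dots,h\}\ \text{ with } w=h,$$

where $h$ is a positive integer. Let $\mathcal P_n$ be the set of $n\times n$ P-matrices with entries in $\mathcal A$. We prove that, for $1\le p\le\infty$,

$$\max_{M\in\mathcal P_n}\kappa_p(M)=(w\sqrt n)^{n}\exp(O(n^{3/5})),\tag{1.4}$$

$$\max_{M\in\mathcal P_n}\frac1{c(M)}=(w\sqrt n)^{2n}\exp(O(n^{3/5})).\tag{1.5}$$

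The upper bounds are routine, and the contribution is the construction. It gives a single matrix, of condition number $n^{O(1)}$, that attains both orders. It also gives an integer vector $q$ with entries $O(n)$ and a feasible point $x$ such that

$$\|x-x^*\|_\infty=\|x^*\|_\infty=1,\qquad\|r(x)\|_p\le(w\sqrt n)^{-n}\exp(O(n^{3/5})).\tag{1.6}$$

Thus the lower bound applies to every bound on the error by a multiple of $\|r(x)\|_p$, even if the multiple may depend on $q$. As a by-product, the estimate of Alon and Vũ for powers of two extends to all $n$, and is attained by P-matrices.

Section 2 contains the proofs. In Section 3 we give two small examples and compare the matrix classes.

**Notations:** Let $\alpha=\min\mathcal A$ and $\beta=\max\mathcal A$, so that $\beta-\alpha=2w$ and $\alpha+\beta\in\{0,1\}$. Put $\eta_n=(w\sqrt n)^n$. The vector of ones is $e$, and the unit vectors are $e_i$. For an index set $S$, $M[S]$ is the principal submatrix and $x_S$ is the subvector. The empty determinant is 1, and $\rho$ denotes the spectral radius. Constants in $O(\cdot)$ depend only on $\mathcal A$.

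## 2 Worst-case error bounds

We begin with the upper bounds.

**Theorem 2.1** *For $M\in\mathcal P_n$ and $1\le p\le\infty$,*

$$\kappa_p(M)\le2n\,\eta_n\qquad\text{and}\qquad 1/c(M)\le\kappa_\infty(M)^2.\tag{2.1}$$

*Proof* The determinant and the cofactors of $I-D+DM$ are affine in each $d_i$, so their extreme values occur at $d\in\{0,1\}^n$. At such a point the determinant is a principal minor of $M$, hence at least 1. Each cofactor is, up to sign, a determinant of order $n-1$ with entries in $\mathcal A$. By Hadamard's inequality, in its usual form or its form for $(0,1)$-matrices, the modulus of a cofactor is at most $w^{n-1}n^{n/2}\le2\eta_n$. This gives the first inequality.

Let $x$ attain the minimum defining $c(M)$, and put $y=Mx$. If $x_iy_i\le0$, some convex combination of $x_i$ and $y_i$ vanishes. Otherwise $\min(|x_i|,|y_i|)\le\sqrt{c(M)}$. Hence $\|(I-D+DM)x\|_\infty\le\sqrt{c(M)}$ for some $d\in[0,1]^n$, and $1\le\kappa_\infty(M)\sqrt{c(M)}$. ∎

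**Theorem 2.2** *If $M$ is an $n\times n$ H-matrix with positive diagonals and entries in $\mathcal A$, then*

$$\kappa_\infty(M)\le\|\tilde M^{-1}\max(\Lambda,I)\|_\infty\le(4\beta)^n.$$

*Proof* The matrix $F=(\Lambda-\tilde M)/\beta$ has entries in $[0,1]$, and $\rho(F)\le\rho(I-\Lambda^{-1}\tilde M)<1$. The $(i,j)$ entry of $\mathrm{adj}\,\tilde M$ is the sum, over sequences of distinct indices $i=i_0,\dots,i_l=j$, of $|M_{i_0i_1}\cdots M_{i_{l-1}i_l}|$ times the principal minor of $\tilde M$ on the remaining indices. A principal minor of an M-matrix is at most the product of its diagonal entries. Since $\det\tilde M\ge1$, we get

$$0\le\tilde M^{-1}\le\beta^{n-1}\sum_{l=0}^{n-1}F^l\le\beta^{n-1}2^n(2I-F)^{-1}.$$

Let $x=(2I-F)^{-1}e>0$, with the indices ordered so that $x_1\le\dots\le x_n$. For $S=\{k,\dots,n\}$ we have $\rho(F[S])<1$, so $(F[S]x_S)_i\le x_i$ for some $i\in S$. Now $2x_i=1+(Fx)_i$ gives

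$$x_k\le x_i\le1+\sum_{j<k}x_j.$$

By induction $x_k\le2^{k-1}$. Thus $\|\tilde M^{-1}\|_\infty\le\beta^{n-1}4^n$, and the claim follows from (1.3). ∎

**Remark 1.** Positive definite matrices, symmetric or not, also allow only exponential growth. The integer matrix $M+M^T$ then has determinant at least 1 and trace at most $2\beta n$. By the arithmetic-geometric mean inequality, its least eigenvalue $\lambda$ is at least $(2\beta)^{1-n}/3$. From $c(M)\ge\lambda/(2n)$ and (1.2) we obtain $\kappa_\infty(M)\le3n^2(2\beta)^n$.

We turn to the lower bound. Lemmas 2.1 and 2.2 produce a positive definite matrix whose inverse has a least common denominator $\delta$ close to Hadamard's bound. Lemma 2.3 finds a bilinear form in this inverse that falls short of an integer by exactly $1/\delta$, and that does not increase when indices are deleted. Lemma 2.4 turns the shortfall into a Schur complement of a P-matrix, using only zeros and ones for the new entries.

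Let $m\ge71$ be a prime with $m\equiv7\pmod8$, and put $s=\lceil\sqrt{2m}\,\rceil$. Let $\chi$ be the quadratic character modulo $m$, so that $\chi(-1)=-1$. Let $\Pi$ be the cyclic shift matrix of order $m$. Paley's matrix [14] $A=\sum_{\chi(j)=1}\Pi^j$ satisfies

$$A+A^T=ee^T-I,\qquad AA^T=\tfrac{m+1}4I+\tfrac{m-3}4ee^T.\tag{2.2}$$

Define

$$C=I+\beta A+\alpha A^T-\Pi+\Pi^T,\qquad a=e_1+e_2,\qquad C_\tau=C+\tau aa^T\quad(\tau\ge0).$$

Since $\chi(1)=1$, the entries of $C$ lie in $\mathcal A$. Moreover, $C+C^T=2I+(\alpha+\beta)(ee^T-I)$. Hence, for all vectors $z$ and nonempty index sets $J$,

$$z^TC_\tau z\ge\tfrac12\|z\|_2^2,\qquad\det C_\tau[J]>0,\qquad\|C_\tau[J]^{-1}\|_2\le2.\tag{2.3}$$

The term $-\Pi+\Pi^T$ is included to obtain the rank statement in the next lemma.

**Lemma 2.1** *We have $\det C\ge\exp(-20)(w\sqrt m)^{m-1}$. Modulo every prime $\ell$, the rank of $C$ is at least $m-2$.*

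*Proof* Work over an algebraically closed field of characteristic different from $m$, and let $\zeta$ be a primitive $m$th root of unity. Put $\theta_\pm=\sum_{\chi(j)=\pm1}\zeta^j$ and $\gamma_\pm=1+\beta\theta_\pm+\alpha\theta_\mp$. By (2.2), $\theta_++\theta_-=-1$ and $\theta_+\theta_-=(m+1)/4$. The circulant $C$ is diagonalizable, with eigenvalues

$$\lambda_0=1+(\alpha+\beta)\tfrac{m-1}2,\qquad\lambda_j=\gamma_{\chi(j)}-\zeta^j+\zeta^{-j}\quad(1\le j<m).$$

Over the complex numbers take $\zeta=\exp(2\pi\mathrm i/m)$. Gauss's formula $\sum_j\chi(j)\zeta^j=\mathrm i\sqrt m$ gives

$$\mathrm{Im}\,\lambda_j=\chi(j)\,w\sqrt m\,(1-\xi_j),\qquad\xi_j=\frac{2\chi(j)\sin(2\pi j/m)}{w\sqrt m},\qquad\sum_j\xi_j=\frac2w\le4.$$

Also $|\xi_j|\le4/\sqrt m<1/2$, so $\sum_j\xi_j^2\le16$. The determinant bound follows from $\lambda_0\ge1$ and $\log(1-\xi_j)\ge-\xi_j-\xi_j^2$.

Now let the characteristic be $\ell\ne m$. For $j\ne0$, the equation $\lambda_j=0$ says that $\zeta^j$ is a root of $z^2-\gamma_{\chi(j)}z-1$. Suppose that it holds for two distinct indices $i,j$ with $\chi(i)=\chi(j)$. Then $\zeta^{i+j}=-1$. Squaring gives $i\equiv-j\pmod m$, contrary to $\chi(-1)=-1$. So each of the two classes $\chi(j)=\pm1$ contributes at most one zero eigenvalue. This settles the case $\lambda_0\ne0$.

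If $\lambda_0=0$, then $\mathcal A=\{0,1\}$ and $\ell$ divides $(m+1)/2$. As $8\mid m+1$, it also divides $(m+1)/4$. Hence $\gamma_+\gamma_-=\theta_-\theta_+=0$. The class with $\gamma=0$ contributes no zero eigenvalue, because $\zeta^{2j}\ne1$. Again at most two eigenvalues vanish.

Finally, $\Pi$ is unipotent modulo $m$. The only eigenvalue of $C$ modulo $m$ is therefore $\lambda_0\in\{1,(m+1)/2\}$, which is nonzero. ∎

Low-rank perturbations are a known way to control the Smith normal form, see Eberly, Giesbrecht and Villard [7]. Here one positive semidefinite perturbation of rank one suffices.

**Lemma 2.2** *There are integers $0\le t<s$ and $\delta\ge1$, and integer vectors $u^0,v^0$, such that*

$$(v^0)^TC_t^{-1}u^0=-1/\delta,\qquad\delta\ge\eta_m\exp(-O(\sqrt m\log m)).\tag{2.4}$$

*Proof* Every minor of $C_\tau$ is affine in $\tau$, so $\mathrm{adj}\,C_\tau=X+\tau Y$ with integer matrices $X,Y$. We claim that no prime $\ell$ divides all entries of both $X$ and $Y$.

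This is clear if $C$ has rank at least $m-1$ modulo $\ell$. Otherwise the rank is $m-2$ by Lemma 2.1. The row and column spaces of $C$ are invariant under cyclic shifts, and the $m-1$ vectors $e_i+e_{i+1}$ are independent over any field. So $a$ belongs to neither space. It follows that $C+aa^T$ has rank $m-1$ modulo $\ell$, and $X+Y\not\equiv0$. This proves the claim.

For an integer $\tau\ge0$, let $g(\tau)$ be the greatest common divisor of the entries of $X+\tau Y$. It divides

$$\Delta:=a^T(\mathrm{adj}\,C_\tau)a=\det C_{\tau+1}-\det C_\tau,$$

which does not depend on $\tau$. By (2.3) and Hadamard's inequality, $0<\Delta\le4(\beta\sqrt m)^{m-1}$.

Suppose that a prime power $\ell^j$ divides both $g(\tau)$ and $g(\tau')$. The claim gives $Y\not\equiv0\pmod\ell$, so $\ell^j$ divides $\tau-\tau'$. Consequently $\ell^j$ divides at most $1+\lfloor s/\ell^j\rfloor$ of the numbers $g(0),\dots,g(s-1)$, and it divides none of them unless $\ell^j\mid\Delta$. Summing over $j$ and using Legendre's formula for $s!$, we find that

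$$g(0)g(1)\cdots g(s-1)\quad\text{divides}\quad\Delta\cdot s!.$$

Thus $g(t)\le s\Delta^{1/s}=\exp(O(\sqrt m\log m))$ for some $t<s$.

The last diagonal entry of the Smith normal form of $C_t$ is $\delta=\det C_t/g(t)$. Since $\det C_t\ge\det C$, Lemma 2.1 gives the bound on $\delta$. Inverting the normal form gives integer matrices $U,V$ with $(VC_t^{-1}U)_{mm}=1/\delta$. Take $u^0=-Ue_m$ and $v^0=V^Te_m$. ∎

From now on $t$ and $\delta$ are those of Lemma 2.2. For vectors $u,v$ and $J\subseteq N:=\{1,\dots,m\}$, write

$$\psi(\tau,J)=v_J^T\,C_\tau[J]^{-1}u_J,\qquad\psi(\tau,\emptyset)=0.$$

**Lemma 2.3** *There are integer vectors $u,v$ with entries of modulus at most $m^{O(1)}$, and an integer $Z$, such that*

$$\psi(\tau,J)\le\psi(t,N)=Z+1-1/\delta\qquad\text{for all }0\le\tau\le t,\ J\subseteq N.\tag{2.5}$$

*Proof* Put $\sigma=e-2e_2$, so that $a^T\sigma=0$ and $|\sigma_i|=1$ for all $i$. Let $\Gamma=9\beta^2m^2$ and $K=126\,\Gamma s^2$.

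Adding integer combinations of the columns of $C_t$ to $u^0$, and of the columns of $C_t^T$ to $v^0$, changes $(v^0)^TC_t^{-1}u^0$ by an integer. In this way we obtain $u,v$ with

$$x:=C_t^{-1}u\in K\sigma+[0,1)^m,\qquad y:=C_t^{-T}v\in K\sigma-[0,1)^m.$$

These vectors have the required size, and the equality in (2.5) holds for some integer $Z$. Note that $0\le a^Tx<2$ and $-2<a^Ty\le0$.

Fix $\tau\in[0,t]$ and set

$$\bar x:=C_\tau^{-1}u=x+(t-\tau)(a^Tx)C_\tau^{-1}a,\qquad\bar y:=C_\tau^{-T}v=y+(t-\tau)(a^Ty)C_\tau^{-T}a.$$

Since $a^TC_\tau^{-1}a>0$, we have $a^T\bar y\le0$. Therefore

$$\psi(\tau,N)=v^T\bar x=\psi(t,N)+(t-\tau)(a^Tx)(a^T\bar y)\le\psi(t,N).$$

Next let $J\ne N$, put $J'=N\setminus J$, and let $\Sigma$ be the Schur complement of $C_\tau[J]$ in $C_\tau$. Block elimination gives

$$\psi(\tau,N)-\psi(\tau,J)=\bar y_{J'}^T\,\Sigma\,\bar x_{J'}.$$

The first inequality in (2.3) passes to Schur complements, so $\sigma_{J'}^T\Sigma\sigma_{J'}\ge1/2$. From $\|C_\tau\|_2\le2\beta m$ and (2.3) we get $\|\Sigma\|_2\le\Gamma$. Moreover, $\|\sigma\|_2\le s$, and both $\bar x$ and $\bar y$ lie within Euclidean distance $\sqrt m+6t\le7s$ of $K\sigma$. Hence

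$$\bar y_{J'}^T\,\Sigma\,\bar x_{J'}\ge\tfrac12K^2-\Gamma(14Ks^2+49s^2)\ge0.$$

This proves (2.5). ∎

It remains to represent $u$, $v$ and $Z$ by zeros and ones. We generate large numbers by counting paths, a device familiar from Valiant's reduction for the permanent [15]. The difficulty is that a principal submatrix may retain any part of such a device. We arrange the paths so that, after a common rescaling, deleting indices can only strengthen the negative terms.

**Lemma 2.4** *There is a P-matrix $M_0$ of order $m+O(\sqrt m\log m)$, with entries in $\mathcal A$, and an index $o$ such that $(M_0^{-1})_{oo}=\delta$. The matrix $G$ obtained by deleting row and column $o$ satisfies $\|G^{-1}\|_\infty\le m^{O(1)}$.*

*Proof* We proceed in four steps.

(i) *Digits.* Expand the vectors of Lemma 2.3 in base $-2$:

$$u=\sum_{j=0}^{k-1}(-2)^ju^{(j)},\qquad v=\sum_{j=0}^{k-1}(-2)^jv^{(j)},\qquad u^{(j)},v^{(j)}\in\{0,1\}^m,$$

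where $2\le k=O(\log m)$. In the rest of the proof, $i$ and $j$ range over $0,\dots,k-1$. For given $\tau$ and $J$, put

$$\psi_{ij}=(-1)^{i+j}(v^{(i)}_J)^TC_\tau[J]^{-1}u^{(j)}_J,$$

with $\psi_{ij}=0$ if $J=\emptyset$. By (2.3),

$$|\psi_{ij}|\le2m\le s^2,\qquad\psi(\tau,J)=\sum_{i,j}2^{i+j}\psi_{ij}.\tag{2.6}$$

By (2.5) and (2.6), the integer $W=s^2(2^k-1)^2-Z$ lies in $[0,2s^24^k]$. Let $E=\lceil W/4^{k-1}\rceil$, so that $0\le E\le8s^2$. The binary expansion of $4^{k-1}E-W\in[0,4^{k-1})$ can be written as $\sum_{i,j}2^{i+j}\varepsilon_{ij}$ with $\varepsilon_{ij}\in\{0,1\}$. Then

$$\sum_{i,j}2^{i+j}(s^2+\varepsilon_{ij})-4^{k-1}E=Z.\tag{2.7}$$

(ii) *The matrix.* Set $M_0[N]=C$, and let all other diagonal entries be 1. We describe the remaining entries by arcs. An arc $\mu\to\nu$ means $(M_0)_{\nu\mu}=1$, and all entries not specified are 0.

- **Loops.** Take $t$ pairs of new indices. In each pair, the first index receives arcs from $1,2\in N$ and sends an arc to the second. The second sends arcs to $1,2\in N$.
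- **Chains.** The input chain has indices $(j,b)$ for $0\le b\le2s$, with arcs $(j,b)\to(j,b+1)$ for $b<2s$. For each $j<k-1$ it has two further indices, each receiving an arc from $(j,2s)$ and sending an arc to $(j+1,0)$. The output chain is a disjoint copy with all arcs reversed. Its indices are marked by a prime.
- **Digit arcs.** Let $b_j=2s$ for even $j$ and $b_j=2s-1$ for odd $j$. For $\nu\in N$, add $(j,b_j)\to\nu$ if $u^{(j)}_\nu=1$, and add $\nu\to(j,b_j)'$ if $v^{(j)}_\nu=1$.
- **Cross arcs.** Add $(j,b)\to(i,\bar b)'$ for all $i,j$ and all $b,\bar b\in B:=\{0,2,\dots,2s-2\}$. Add $(j,1)\to(i,1)'$ whenever $\varepsilon_{ij}=1$.
- **Bridge.** Take two sets of $3s$ new indices, with exactly $E$ arcs from the first set to the second. Add arcs from $(k-1,2s)$ to all of the first set. One more index receives arcs from all of the second set and sends an arc to $(k-1,2s)'$.
- **Closing index.** Add $o$, with arcs $o\to(0,0)$ and $(0,0)'\to o$.

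The order of $M_0$ is $m+O(sk)=m+O(\sqrt m\log m)$, and its entries lie in $\mathcal A$.

(iii) *Principal minors without $o$.* Let $S$ be an index set with $o\notin S$. Put $J=S\cap N$, and let $\tau$ be the number of loop pairs contained in $S$.

The digraph on $S\setminus N$ is acyclic. Hence $G[S\setminus N]$ has determinant 1, and the $(\nu,\mu)$ entry of its inverse is the sum of $(-1)^{\text{length}}$ over the directed paths from $\mu$ to $\nu$ in $S\setminus N$. Only the loops lead from $N$ back to $N$ without passing through $o$. So the Schur complement of $G[S\setminus N]$ in $G[S]$ is $C_\tau[J]$, and

$$\det G[S]=\det C_\tau[J]>0.$$

A path avoiding $N$ and $o$ is determined by its ends, at most $2k$ binary choices in the chains, and at most one cross arc or arc between the two bridge sets. There are thus at most $m^{O(1)}$ such paths. The block inverse formula and (2.3) give $\|G^{-1}\|_\infty\le m^{O(1)}$.

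(iv) *Principal minors with $o$.* With $S$ as above,

$$\det M_0[S\cup\{o\}]=(1-L)\det G[S].\tag{2.8}$$

Here $L$ is the entry of $G[S]^{-1}$ in row $(0,0)'$ and column $(0,0)$, and $L=0$ if one of these indices is missing from $S$.

Let $f(j,b)$ be the number of paths from $(0,0)$ to $(j,b)$ with all indices in $S$. Let $f'(j,b)$ be the corresponding number of paths from $(j,b)'$ to $(0,0)'$. The length of each of these paths has the parity of $b$. A path from $(0,0)$ to $(0,0)'$ therefore has odd length if it uses a cross arc, and even length if it uses the bridge. Since $b_j\equiv j\pmod2$, the block inverse formula gives

$$\begin{aligned}L={}&\sum_{i,j}\Big(\psi_{ij}f'(i,b_i)f(j,b_j)-\sum_{b,\bar b\in B}f'(i,\bar b)f(j,b)-\varepsilon_{ij}f'(i,1)f(j,1)\Big)\\&+E_S\,f'(k-1,2s)f(k-1,2s),\end{aligned}$$

where $E_S\in[0,E]$ is the number of routes through the bridge that remain in $S$.

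The numbers $f(j,b)$ are nonnegative and nonincreasing in $b$. They also satisfy $f(0,0)\le1$ and $f(j+1,0)\le2f(j,2s)$. Thus $\phi:=f(k-1,2s)/2^{k-1}$ lies in $[0,1]$, and

$$f(j,b)\ge f(j,b_j)\ge2^j\phi\qquad\text{for }b\le2s-1.$$

The same holds for $f'$ and the corresponding number $\phi'$. We have $|B|=s$, and $\psi_{ij}-s^2-\varepsilon_{ij}\le0$ by (2.6). Using (2.5)–(2.7), we obtain

$$\begin{aligned}L&\le\sum_{i,j}(\psi_{ij}-s^2-\varepsilon_{ij})f'(i,b_i)f(j,b_j)+4^{k-1}E\,\phi\phi'\\&\le\phi\phi'\Big(\sum_{i,j}2^{i+j}(\psi_{ij}-s^2-\varepsilon_{ij})+4^{k-1}E\Big)\\&=\phi\phi'\,(\psi(\tau,J)-Z)\\&\le1-1/\delta.\end{aligned}$$

By (2.8), $M_0$ is a P-matrix.

If $S$ contains every index other than $o$, then $f(j,b)=f'(j,b)=2^j$, $E_S=E$, $\tau=t$ and $J=N$. All the inequalities above are then equalities, so $(M_0^{-1})_{oo}=1/(1-L)=\delta$. ∎

To reach every order $n$, we use the following consequence of the estimates for primes in short intervals and arithmetic progressions in [2]: for all sufficiently large $y$, the interval $[y-y^{0.59},y]$ contains a prime congruent to 7 modulo 8.

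**Theorem 2.3** *For every sufficiently large $n$, there are $M\in\mathcal P_n$ and $\delta\ge\eta_n\exp(-O(n^{3/5}))$ with the following properties.*

*(a) $\|M\|_\infty\|M^{-1}\|_\infty\le n^{O(1)}$.*

*(b) There are an integer vector $q$ with $\|q\|_\infty\le\beta n+1$ and a feasible point $x$ of LCP$(M,q)$ such that*

$$\|x-x^*\|_\infty=\|x^*\|_\infty=1,\qquad\|r(x)\|_p\le1/\delta\quad(1\le p\le\infty).$$

*In particular, $\kappa_p(M)\ge\delta$.*

*(c) There is a vector $z$ with $\|z\|_\infty\ge\delta$ such that exactly two of the products $z_i(Mz)_i$ are nonzero, and they equal $1$ and $-\delta^2/4$. In particular, $1/c(M)\ge\delta^2$.*

*Proof* Choose a prime $m\equiv7\pmod8$ with $n-2n^{0.59}\le m\le n-n^{0.59}$. Since $\log(\eta_n/\eta_m)=O(n^{0.59}\log n)$, the bound on $\delta$ follows from (2.4).

Let $V$ be the index set of the matrix $M_0$ of Lemma 2.4. For large $n$ we have $|V|\le n-3$. Adjoin three indices $\nu_1,\nu_2,\nu_3$, with arcs

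$$o\to\nu_1\to\nu_2\to o,\qquad o\to\nu_3,$$

and add isolated indices until the order is $n$. All new diagonal entries are 1. Call the resulting matrix $M$.

If $o\notin S$, then $M[S]$ is the direct sum of a principal submatrix of $G$ and a unit triangular matrix. Its Schur complement in $M[S\cup\{o\}]$ is the number $1-L$ of (2.8) for the set $S\cap V$, increased by 1 if $\nu_1,\nu_2\in S$. Hence $M\in\mathcal P_n$. For the whole matrix this Schur complement is $1+1/\delta$. Together with $\|G^{-1}\|_\infty\le m^{O(1)}$, the block inverse formula gives (a).

For (b), let $x^*$ be the indicator vector of $V$, and let $q=e-x^*-Mx^*$. Then $x^*$ solves LCP$(M,q)$. Let $\bar z$ equal $M_0^{-1}e_o$ on $V$ and zero elsewhere. Put

$$\mu=\|\bar z\|_\infty\ge\bar z_o=\delta,\qquad x=x^*+\bar z/\mu\ge0.$$

On $V$ we have $Mx+q=e_o/\mu$. For $i\notin V$ we have $x_i=0$ and $(Mx+q)_i\ge1$, because $(M\bar z)_i\in\{0,\delta\}$. So $x$ is feasible and $r(x)=e_o/\mu$. This proves (b), with the last assertion following from (1.1).

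For (c), take $z=-\bar z+e_{\nu_2}+(\delta/2)e_{\nu_3}$. Then $z_o=-\delta$, and

$$(Mz)_V=0,\qquad(Mz)_{\nu_2}=1,\qquad(Mz)_{\nu_3}=-\delta/2.$$

Outside $V\cup\{\nu_2,\nu_3\}$ the vector $z$ vanishes. ∎

The same matrices settle the worst case of a related quantity. The handicap of a P-matrix, which enters the complexity bounds of interior point methods [5, 8], is the least $\omega\ge0$ such that

$$z^TMz+4\omega\sum_i\max(z_i(Mz)_i,0)\ge0\qquad\text{for all }z.$$

**Corollary 2.1** *The estimates (1.4) and (1.5) hold. The largest ratio of the Mathias-Pang coefficient to the Chen-Xiang coefficient is*

$$\max_{M\in\mathcal P_n}\frac{(1+\|M\|_\infty)/c(M)}{\kappa_\infty(M)}=\eta_n\exp(O(n^{3/5})),$$

*and the largest handicap of a matrix in $\mathcal P_n$ is $\eta_n^2\exp(O(n^{3/5}))$.*

*Proof* Theorems 2.1 and 2.3 give (1.4) and (1.5). By (2.1), the ratio is always at most $(1+\beta n)\kappa_\infty(M)$. For the matrix of Theorem 2.3 it is at least $\delta^2/(2n\eta_n)$.

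For $\|z\|_\infty=1$ we have $z^TMz\ge-\beta n^2$ and $\sum_i\max(z_i(Mz)_i,0)\ge c(M)$. So the handicap is at most $\beta n^2/(4c(M))$. By Theorem 2.3(c), it can be as large as $(\delta^2-4)/16$. ∎

**Remark 2.** Take $\mathcal A=\{0,1\}$ and choose $m$ as in the proof of Theorem 2.3. The direct sum of $M_0$ and an identity matrix is an $n\times n$ $(0,1)$ P-matrix whose inverse has a diagonal entry of at least

$$n^{n/2}2^{-n}\exp(-O(n^{3/5})).$$

By Hadamard's inequality, no entry of the inverse of a nonsingular $(0,1)$-matrix exceeds $n^{n/2}2^{1-n}$ in modulus. This removes the exponential gap left in [1] for general $n$.

## 3 Examples

The construction of Section 2 is asymptotic, and we do not claim that the exponent $3/5$ in the error term is optimal. The following small examples can be checked by hand.

**Example 3.1** Let $M$ be lower triangular, with 1 on the diagonal and $-h$ below it. For $h=1$ this is Csizmadia's matrix, whose handicap is shown in [5] to grow exponentially. It is an M-matrix with $(M^{-1}e)_i=(1+h)^{i-1}$. Taking $D=I$ shows that (1.3) is an equality, and

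$$\kappa_\infty(M)=(1+h)^{n-1}.$$

So for $\mathcal A=\{-h,\dots,h\}$, Theorem 2.2 is sharp up to a constant factor in the base.

**Example 3.2** This example illustrates the choice of $u$ and $v$ in Lemma 2.3. In place of $C_t$, take

$$Q=\begin{pmatrix}1&3\\-3&1\end{pmatrix},\qquad Q^{-1}=\frac1{10}\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad\delta=10.$$

For $u=v=(3,0)^T$ we have $v^TQ^{-1}u=1-1/10$. For $u=(3,-2)^T$ and $v=(-1,4)^T$ we have $v^TQ^{-1}u=2-1/10$. Hence both bordered matrices

$$M'=\begin{pmatrix}1&3&3\\-3&1&0\\3&0&1\end{pmatrix},\qquad M=\begin{pmatrix}1&3&3\\-3&1&-2\\-1&4&2\end{pmatrix}$$

have determinant 1. The first has a principal minor equal to $-8$. For the second, $Q^{-1}u=(0.9,0.7)^T$ and $Q^{-T}v=(1.1,0.7)^T$ are close to a common vector with no zero entry, as in the proof of Lemma 2.3. Its principal minors of order two are $10$, $5$ and $10$, so it is a P-matrix. We find

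$$M^{-1}=\begin{pmatrix}10&6&-9\\8&5&-7\\-11&-7&10\end{pmatrix},\qquad\kappa_\infty(M)\ge28.$$

For comparison, Example 3.1 with $n=3$ and $h=4$ gives 25.

**Table 1** Largest $\kappa_\infty(M)$ for $n\times n$ matrices with entries in $\{-h,\dots,h\}$, $h$ fixed

| Class | Largest $\kappa_\infty(M)$ | Source |
|---|---|---|
| H-matrices with positive diagonals | between $(1+h)^{n-1}$ and $(4h)^n$ | Example 3.1, Theorem 2.2 |
| Positive definite matrices | at most $3n^2(2h)^n$ | Remark 1 |
| P-matrices | $(h\sqrt n)^n\exp(O(n^{3/5}))$ | Corollary 2.1 |
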